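\documentclass[10pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\dto}{\overset{d}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Local Power of a Finite-Location Causal Test\\ without Likelihood Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
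A test is easiest to analyze under its null, but its power is decided under
alternatives. For the DR-ME test of distributional treatment effects, Zenati and
Gretton pass from one to the other through local asymptotic normality,
contiguity, and Le Cam's third lemma. We prove their local testing theorem, under
the same hypotheses, by two calculations on a single observation. Capping the
density ratio at $4$ and applying Cauchy--Schwarz shows that remainders
negligible under the null stay negligible under the alternative. Expanding one
characteristic function then gives the Gaussian shift and the noncentral
chi-square limit. The argument takes about a page and quotes no result of local
asymptotic theory. We also identify the shift with the derivative of the causal
witness through an exact two-law identity, which avoids differentiating any
conditional distribution.
\end{abstract}

\section{Introduction}

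Knowing that a treatment changes an outcome distribution is more useful when one
also knows which outcomes are affected. A test that compares the two
interventional laws at a few chosen locations can supply this information. Its
value then depends on the choice of locations, and a principled choice requires a
formula for its power against small effects.

Kernel methods give such tests a convenient form. Interventional laws can be
represented by mean embeddings \citep{muandet2021} and compared globally by
doubly robust statistics \citep{martinez2023,fawkes2024}, recently also with
learned kernels \citep{leman2026}. Building on finite-location two-sample tests
\citep{chwialkowski2015,jitkrittum2016}, \citet{zenati2026} introduced DR-ME, a
Hotelling test applied to doubly robust kernel features at $J$ locations. Their
main result, Theorem~3.1 of that paper, gives its limit along any quadratic-mean
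differentiable (QMD) path through the null. The mean feature is asymptotically a
shifted Gaussian, and the statistic is asymptotically noncentral chi-square.

Their proof, the only one we know of for this theorem, follows the classical
route \citep{lecam2000,vandervaart1998}. QMD yields a locally asymptotically
normal (LAN) expansion of the log-likelihood ratio. LAN yields contiguity, by Le
Cam's first lemma. A joint central limit theorem for the statistic and the score
then allows Le Cam's third lemma to be applied. Most of the work lies inside
these quoted results, and it concerns the limit law of the likelihood ratio, which
does not appear in the conclusion.

We show that this limit law is never needed. The remainder of the statistic can
be handled by an upper bound on probabilities under the alternative. Its leading
term is an i.i.d.\ sum under the alternative as well, so its characteristic
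function can be computed there directly.

Both ideas have classical precedents. \citet{oosterhoff1975} characterize
contiguity of product measures by a Hellinger bound and a tail condition on the
density ratios. Our transfer inequality is an explicit form of a special case of
their sufficient condition, and we prove it by the truncated second-moment method
familiar from minimax testing \citep{ingster2003}. \citet{behnen1975} use
truncation to obtain normal limits for sums under contiguous alternatives without
the third lemma. That QMD implies differentiability in $L_1$ is also standard. The
gradient of the causal target is the augmented inverse-propensity score of
\citet{robins1994} and \citet{hahn1998}. Existing ways to verify such a gradient
include conditional-score calculus \citep{zenati2026} and extension from a dense
class of paths by a Hellinger--Lipschitz bound \citep{luedtke2024,chen2026}.

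Our contributions are twofold. First, we give a short and complete proof of the
local testing theorem, in which the only results on weak convergence are L\'evy's
continuity theorem and the Slutsky and continuous mapping theorems. Second, we
obtain the derivative of the witness along every QMD path by using double
robustness once under each of two laws. The theorem itself is due to Zenati and
Gretton; what we offer is the simpler argument.

Section~\ref{sec:scores} sets up the statistic and states the two-law identity.
Section~\ref{sec:theory} states the local testing theorem and compares the two
proofs. The new proof is in Appendices~\ref{app:transfer} and~\ref{app:main}.

\section{Finite-location witnesses and doubly robust scores}
\label{sec:scores}

We work in the setting of \citet{zenati2026}. An observation $Z=(X,A,Y)$ consists
of covariates, a treatment $A\in\{0,1\}$, and an outcome. We write
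$Pf:=\int f\,dP$ and $I_a:=\1\{A=a\}$, and $|\cdot|$ is the Euclidean norm. Given
a bounded measurable kernel $k_Y$ and fixed locations $V=(v_1,\ldots,v_J)$, put
$k_V(y):=(k_Y(v_j,y))_{j\le J}$ and $B:=\sup_y|k_V(y)|<\infty$.

\paragraph{Identification.}
For a law $P$ of $Z$, let $m_{a,P}(x)$ be a version of
$\E_P[k_V(Y)\mid A=a,X=x]$ bounded by $B$, and set
\[
\mu_V(P):=P(m_{1,P}-m_{0,P})\in\R^J .
\]
Under consistency, conditional exchangeability and positivity, this is the causal
witness $\E[k_V(Y(1))]-\E[k_V(Y(0))]$. As in \citep{zenati2026}, the reference
law $P_0$ has propensity $\pi_0(a\mid x):=P_0(A=a\mid X=x)\ge\varepsilon>0$. We
abbreviate $m_a:=m_{a,P_0}$.

\paragraph{Doubly robust feature.}
For a nuisance tuple $\theta=(\pi,r_0,r_1)$, with $\pi$ bounded away from zero
and $r_0,r_1$ bounded, let
\[
\phi^a(Z;\theta):=\frac{I_a}{\pi(a\mid X)}\{k_V(Y)-r_a(X)\}+r_a(X),
\qquad
z(Z;\theta):=\phi^1(Z;\theta)-\phi^0(Z;\theta).
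\]
Since $\E_{P_0}[\phi^a\mid X]=(\pi_0/\pi)(m_a-r_a)+r_a$, we have the usual bias
formula
\begin{equation}
\label{eq:bias}
P_0\phi^a(\cdot;\theta)-P_0m_a
=P_0\!\left[\left(\frac{\pi_0(a\mid\cdot)}{\pi(a\mid\cdot)}-1\right)(m_a-r_a)\right].
\end{equation}
To each law $P$ we attach the feature that pairs \emph{its} regressions with the
propensity of $P_0$:
\[
z_P:=z(\cdot;\pi_0,m_{0,P},m_{1,P}),
\qquad
\psi_V:=z_{P_0}-\mu_V(P_0),
\qquad
\Sigma_V:=P_0(\psi_V\psi_V^\top).
\]
Every $z_P$ is bounded by $4B/\varepsilon+2B$. In particular $\psi_V$ is bounded,
and $P_0\psi_V=0$ by \eqref{eq:bias}.

\begin{proposition}[Two-law identity]
\label{prop:two_law}
Let $P$ and $P_0$ have densities $p$ and $p_0$ with respect to a measure $\nu$.
Then
\[
\mu_V(P)-\mu_V(P_0)=(P-P_0)z_P,
\qquad
P_0|z_P-z_{P_0}|^2\le\frac{16B^2}{\varepsilon^3}\int|p-p_0|\,d\nu .
\]
\end{proposition}

See Appendix~\ref{app:two_law} for the proof. The identity holds because $z_P$
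has the correct regressions under $P$ and the correct propensity under $P_0$. It
has no remainder, so differentiating $\mu_V$ will require only continuity of
$P\mapsto z_P$.

\paragraph{DR-ME statistic.}
Given $Z_1,\ldots,Z_n$, let $\hat z_i:=z(Z_i;\hat\theta_{-i})$, where the fit
$\hat\theta_{-i}$ does not use $Z_i$. Let $\bar z_{n,V}^{\dr}$ and
$S_{n,V}^{\dr}$ be the sample mean and sample covariance of the $\hat z_i$. For a
ridge $\gamma_n\downarrow0$, the statistic is
\[
\hat\lambda_{n,V}^{\dr}
:=n\,\bar z_{n,V}^{\dr\top}(S_{n,V}^{\dr}+\gamma_n\mathrm{Id})^{-1}\bar z_{n,V}^{\dr}.
\]
Write
\[
W_n:=\frac1{\sqrt n}\sum_{i=1}^n\psi_V(Z_i),
\qquad
R_n:=\sqrt n\{\bar z_{n,V}^{\dr}-\mu_V(P_0)\}-W_n .
\]
The nuisance fits enter the local theory only through the condition
\begin{equation}
\label{eq:first_order}
R_n\to0
\quad\text{and}\quad
S_{n,V}^{\dr}\to\Sigma_V
\qquad\text{in probability under sampling from }P_0 .
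\end{equation}

\begin{theorem}[First-order representation; Theorem~2.2 of \citep{zenati2026}]
\label{thm:first_order}
If the nuisances are cross-fitted and satisfy the boundedness, consistency and
product-rate conditions of Assumption~\ref{ass:nuisance}, then
\eqref{eq:first_order} holds.
\end{theorem}

The main theorem takes \eqref{eq:first_order} as a hypothesis, so it does not
depend on Theorem~\ref{thm:first_order}. For completeness,
Appendix~\ref{app:first_order} proves the latter by the standard cross-fitting
argument \citep{chernozhukov2018,kennedy2022}.

\section{Local testing limit}
\label{sec:theory}

Let $t\mapsto P_{t,g}$ be a path through $P_0$, with densities $p_t$ relative to
a measure $\nu$, and let $\|\cdot\|_q$ be the norm of $L_q(\nu)$. The path is QMD
with score $g$, where $P_0g=0$ and $P_0g^2<\infty$, if
\begin{equation}
\label{eq:qmd}
\sqrt{p_t}=\sqrt{p_0}+\tfrac t2\,g\sqrt{p_0}+e_t,
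\qquad
\|e_t\|_2=o(t).
\end{equation}
The score may be unbounded, and $P_{t,g}$ may charge $P_0$-null sets. For
$h\in\R$, the local alternative, drift and noncentrality are
\[
P_{n,h,g}:=P_{h/\sqrt n,g}^{\otimes n},
\qquad
\eta_V(g):=P_0(\psi_Vg),
\qquad
\lambda_V(g):=\eta_V(g)^\top\Sigma_V^{-1}\eta_V(g).
\]

\begin{theorem}[Local testing limit; Theorem~3.1 of \citep{zenati2026}]
\label{thm:main}
Suppose that $\mu_V(P_0)=0$, $\Sigma_V\succ0$, $\gamma_n\downarrow0$, and
\eqref{eq:first_order} holds. For every QMD path through $P_0$ with score $g$ and
every $h\in\R$,
\[
\sqrt n\,\bar z_{n,V}^{\dr}\dto N\bigl(h\eta_V(g),\Sigma_V\bigr)
\quad\text{and}\quad
\hat\lambda_{n,V}^{\dr}\dto\chi^2_J\bigl(h^2\lambda_V(g)\bigr)
\qquad\text{under }P_{n,h,g}.
\]
\end{theorem}

Appendix~\ref{app:local} contains the proof, which runs as follows. Capping
$p_t/p_0$ at $4$ discards mass $o(t^2)$ and leaves a ratio with second moment at
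most $1+O(t^2)$. Over $n$ observations with $t=h/\sqrt n$, the discarded mass
vanishes and the second moment stays bounded. Cauchy--Schwarz therefore carries
\eqref{eq:first_order} over to the alternative. For the leading term, $p_t$ can
be replaced by $(1+tg)p_0$ in the characteristic function of one summand. The
constant $1$ contributes the covariance, and $tg$ contributes the shift.

\citet{zenati2026} introduce $\eta_V(g)$ as the derivative of the witness along
the path. The next result shows that the two definitions agree.

\begin{proposition}[Drift and canonical gradient]
\label{prop:drift}
Along every QMD path with score $g$,
\[
\mu_V(P_{t,g})=\mu_V(P_0)+t\,\eta_V(g)+o(t).
\]
Hence $\mu_V$ has canonical gradient $\psi_V$ at $P_0$ in the nonparametric
model.
\end{proposition}

This follows from Proposition~\ref{prop:two_law} in a few lines
(Appendix~\ref{app:drift}). No lower bound on the propensities of $P_{t,g}$ is
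used for $t\ne0$.

\begin{remark}[Position relative to the likelihood-ratio proof]
Written out in full, the classical argument expands a sum of $n$ logarithms, finds
the mean and variance of its linear term, proves a law of large numbers for its
quadratic term, and controls the largest summand
\citep[Theorem~7.2]{vandervaart1998}. It then uses tightness and portmanteau
arguments to prove the first and third lemmas
\citep[Chapter~6]{vandervaart1998}. Our proof has no counterpart of these steps
beyond the second-moment bound of Lemma~\ref{lem:transfer}. The one remaining
ingredient of the classical proof, the central limit theorem, is replaced by its
usual characteristic-function calculation with one extra term.
\end{remark}

\begin{remark}[LAN is not used implicitly]
Appendix~\ref{app:non_lan} gives a path along which LAN is false while our proof
applies unchanged. Appendix~\ref{app:unbounded} shows that boundedness of
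$\psi_V$, although guaranteed by the standing assumptions of \citep{zenati2026},
is only a convenience in the proof of Theorem~\ref{thm:main}.
\end{remark}

\section{Discussion}

The local power of DR-ME follows from three estimates on the law of one
observation: an $L_1$ expansion, a Hellinger bound, and a bound on the mass above
$4p_0$. Of these, only the first is needed to differentiate the causal witness. Le Cam's
theory remains the more general tool, since it also treats dependent data and
statistics that are not asymptotically linear. It also supplies the convolution
theorem, which \citet{zenati2026} invoke after their theorem to interpret
$\Sigma_V$ as an efficiency bound. That interpretation applies as before by
Proposition~\ref{prop:drift}. We have not revisited their separate result on
learning the locations.

\newpage
\appendix

\section*{Appendix}

\paragraph{Appendix organization.}
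Appendix~\ref{app:notation} fixes conventions and states the nuisance conditions.
Appendices~\ref{app:scores} and~\ref{app:local} contain the proofs for
Sections~\ref{sec:scores} and~\ref{sec:theory}. The proof of
Theorem~\ref{thm:main} uses nothing from Appendix~\ref{app:scores} and can be read
first. Appendix~\ref{app:refinements} gives two refinements on which no other
result depends.

\section{Notation and full assumptions}
\label{app:notation}

\paragraph{Versions.}
We choose versions with $\pi_0(a\mid x)\ge\varepsilon$ and $|m_{a,P}(x)|\le B$ for
every $x$. The bounds on $z_P$ and $\psi_V$ then hold everywhere, including on any
$P_0$-null set charged by an alternative. This choice does not affect $\Sigma_V$,
$\eta_V(g)$ or \eqref{eq:first_order}.

\paragraph{Path notation.}
We write $P_t:=P_{t,g}$, $x_+:=\max(x,0)$, and
\[
H_t:=\|\sqrt{p_t}-\sqrt{p_0}\|_2,
\qquad
\delta_t:=\|(p_t-4p_0)_+\|_1 .
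\]
For matrices, $|\cdot|$ is the Frobenius norm.

\begin{assumption}[Nuisance conditions, used only in Theorem~\ref{thm:first_order}]
\label{ass:nuisance}
The indices $1,\ldots,n$ are partitioned into a fixed number of folds
$\mathcal I_1,\ldots,\mathcal I_K$. Fold $k$ uses a fit
$\hat\theta_k=(\hat\pi_k,\hat m_{0,k},\hat m_{1,k})$ that is independent of the
observations in that fold; $K=1$ corresponds to a separate nuisance sample. For
some constants $\underline\varepsilon>0$ and $M<\infty$, the event
\[
G_k:=\{\hat\pi_k(a\mid x)\ge\underline\varepsilon
\text{ and }|\hat m_{a,k}(x)|\le M\text{ for all }a,x\}
\]
has probability tending to one. The errors
$\alpha_{a,k}:=\|\hat\pi_k(a\mid\cdot)-\pi_0(a\mid\cdot)\|_{L_2(P_0)}$ and
$\beta_{a,k}:=\|\hat m_{a,k}-m_a\|_{L_2(P_0)}$ satisfy
$\alpha_{a,k}+\beta_{a,k}+\sqrt n\,\alpha_{a,k}\beta_{a,k}=o_p(1)$ for all $a,k$.
\end{assumption}

\section{Proofs for Section~\ref{sec:scores}}
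\label{app:scores}

\subsection{Proof of Proposition~\ref{prop:two_law}}
\label{app:two_law}

\begin{proof}
By the definition of $m_{a,P}$, every bounded function $s$ of $X$ satisfies
\begin{equation}
\label{eq:normal}
P[I_a\,s\,(k_V-m_{a,P})]=0 .
\end{equation}
Taking $s=1/\pi_0(a\mid\cdot)$ gives $Pz_P=\mu_V(P)$. Taking $\pi=\pi_0$ in
\eqref{eq:bias} gives $P_0z_P=\mu_V(P_0)$. Subtracting proves the identity.

Let $D_a:=m_{a,P}-m_a$. Apply \eqref{eq:normal} to the coordinates of $D_a$, first
under $P_0$ and then under $P$:
\[
\varepsilon P_0|D_a|^2
\le P_0[I_a|D_a|^2]
=P_0[I_aD_a^\top(m_{a,P}-k_V)]
=(P_0-P)[I_aD_a^\top(m_{a,P}-k_V)]
\le4B^2\|p-p_0\|_1 .
\]
Replacing $m_a$ by $m_{a,P}$ changes $\phi^a$ by $\{1-I_a/\pi_0(a\mid X)\}D_a$.
Hence $|z_P-z_{P_0}|^2\le2\varepsilon^{-2}(|D_0|^2+|D_1|^2)$, and the stated bound
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first_order}}
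\label{app:first_order}

\begin{proof}
Let $d_k:=z(\cdot;\hat\theta_k)-z_{P_0}$, and define
\[
U_k:=\frac1{\sqrt n}\sum_{i\in\mathcal I_k}d_k(Z_i),
\qquad
T_k:=\frac1n\sum_{i\in\mathcal I_k}|d_k(Z_i)|^2 .
\]
The value of $\phi^a$ is a Lipschitz function of the values of $(\pi,r_a)$ when
$\pi$ is bounded below and $r_a$ is bounded. On $G_k$ this gives
$P_0|d_k|^2\le C\sum_a(\alpha_{a,k}^2+\beta_{a,k}^2)$, while \eqref{eq:bias} and
Cauchy--Schwarz give $|P_0d_k|\le C\sum_a\alpha_{a,k}\beta_{a,k}$. Here $C$ is a
nonrandom constant. By independence, on $G_k$,
\[
\E\bigl[\,|U_k|^2+T_k\mid\hat\theta_k\bigr]
\le b_k:=2P_0|d_k|^2+n|P_0d_k|^2=o_p(1).
\]
For $c>0$, the conditional Markov inequality now yields
\[
\Pr(|U_k|^2+T_k>c)\le\Pr(G_k^c)+\E[\1_{G_k}\min(1,b_k/c)]\to0 .
\]
Thus $R_n=\sum_kU_k=o_p(1)$, and in particular
$\bar z_{n,V}^{\dr}\to_p\mu_V(P_0)$. On $\bigcap_kG_k$ all features are uniformly
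bounded, so
\[
\frac1n\sum_{i=1}^n\bigl|\hat z_i\hat z_i^\top-z_{P_0}(Z_i)z_{P_0}(Z_i)^\top\bigr|
\le C\Bigl(\sum_kT_k\Bigr)^{1/2}=o_p(1).
\]
The law of large numbers for $z_{P_0}z_{P_0}^\top$ then gives
$S_{n,V}^{\dr}\to_p\Sigma_V$.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}
\label{app:local}

\subsection{A transfer inequality}
\label{app:transfer}

\begin{lemma}[Capped second moment]
\label{lem:transfer}
For every $n$, every $t$ and every event $E$,
\[
P_t^{\otimes n}(E)\le n\delta_t+(1+9H_t^2)^{n/2}\,P_0^{\otimes n}(E)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $w:=\min(p_t/p_0,4)$, defined $P_0$-almost everywhere. Then
$wp_0=\min(p_t,4p_0)\le p_t$ and $P_0w=1-\delta_t$. Since
$|w-1|=(\sqrt w+1)|\sqrt w-1|\le3|\sqrt{p_t/p_0}-1|$,
\[
P_0w^2=2P_0w-1+P_0(w-1)^2\le1+9H_t^2 .
\]
Put $L:=\prod_{i=1}^nw(Z_i)$. The measure $dP_t^{\otimes n}-L\,dP_0^{\otimes n}$
is nonnegative and has total mass $1-(1-\delta_t)^n\le n\delta_t$. Hence
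$P_t^{\otimes n}(E)\le n\delta_t+P_0^{\otimes n}(L\1_E)$. Apply Cauchy--Schwarz,
using $P_0^{\otimes n}L^2=(P_0w^2)^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{One observation.}
Squaring \eqref{eq:qmd}, once exactly and once using
$(x+y+z)^2\le3(x^2+y^2+z^2)$, gives
\begin{equation}
\label{eq:square}
p_t-(1+tg)p_0=(\sqrt{p_t}-\sqrt{p_0})^2+2e_t\sqrt{p_0},
\qquad
p_t-4p_0\le t^2(g^2-t^{-2})_+\,p_0+3e_t^2 .
\end{equation}
Consequently, as $t\to0$,
\begin{equation}
\label{eq:three}
H_t=O(t),
\qquad
\|p_t-(1+tg)p_0\|_1=o(t),
\qquad
\delta_t=o(t^2).
\end{equation}
Indeed, the first estimate is the triangle inequality in \eqref{eq:qmd}. The norm
in the second is at most $H_t^2+2\|e_t\|_2$. The third holds because
$P_0(g^2-t^{-2})_+\to0$ by dominated convergence. From now on, $t=h/\sqrt n$.

\smallskip
\emph{The remainder.}
By \eqref{eq:three}, $n\delta_t\to0$ and $(1+9H_t^2)^{n/2}$ is bounded. For
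$c>0$, apply Lemma~\ref{lem:transfer} to the event
$\{|R_n|+|S_{n,V}^{\dr}-\Sigma_V|>c\}$, whose null probability tends to zero by
\eqref{eq:first_order}. It follows that $R_n\to0$ and $S_{n,V}^{\dr}\to\Sigma_V$
in probability under $P_{n,h,g}$.

\smallskip
\emph{The leading term.}
Fix $u\in\R^J$. Since $\psi_V$ is bounded, uniformly on the sample space,
\[
f_n:=e^{\ii u^\top\psi_V/\sqrt n}-1
=\frac{\ii u^\top\psi_V}{\sqrt n}-\frac{(u^\top\psi_V)^2}{2n}+O(n^{-3/2}).
\]
In particular $\sup|f_n|=O(n^{-1/2})$. The $L_1$ estimate in \eqref{eq:three} and
$P_0\psi_V=0$ therefore give
\begin{equation}
\label{eq:cf}
nP_tf_n=nP_0[(1+tg)f_n]+o(1)
\longrightarrow\ii h\,u^\top\eta_V(g)-\tfrac12u^\top\Sigma_Vu .
\end{equation}
Under $P_{n,h,g}$, the characteristic function of $W_n$ at $u$ is $(1+P_tf_n)^n$,
which converges to the exponential of this limit. By L\'evy's continuity theorem,
$W_n\dto G\sim N(h\eta_V(g),\Sigma_V)$.

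As $\mu_V(P_0)=0$, the Slutsky and continuous mapping theorems give
$\sqrt n\,\bar z_{n,V}^{\dr}=W_n+R_n\dto G$ and
$\hat\lambda_{n,V}^{\dr}\dto|\Sigma_V^{-1/2}G|^2$. The Gaussian vector
$\Sigma_V^{-1/2}G$ has identity covariance, and its mean has squared norm
$h^2\lambda_V(g)$. The last limit is thus $\chi^2_J(h^2\lambda_V(g))$.
\end{proof}

\begin{remark}[Separate nuisance samples]
If the nuisances are fitted on $O(n)$ further observations from the same law, use
Lemma~\ref{lem:transfer} with the total sample size. If the statistic also depends
on an independent input with the same law under both hypotheses, such as a random
seed or an external sample, apply the lemma conditionally on that input and
average by Jensen's inequality. The rest of the proof is the same.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:drift}}
\label{app:drift}

\begin{proof}
The features $z_{P_t}$ are uniformly bounded. Hence the identity in
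Proposition~\ref{prop:two_law} and the $L_1$ estimate in \eqref{eq:three}, which
used only \eqref{eq:qmd}, give
\[
\mu_V(P_t)-\mu_V(P_0)=(P_t-P_0)z_{P_t}=t\,P_0(gz_{P_t})+o(t).
\]
Since $\|p_t-p_0\|_1\to0$, the bound in Proposition~\ref{prop:two_law} shows that
$z_{P_t}\to z_{P_0}$ in $L_2(P_0)$. Thus
$P_0(gz_{P_t})\to P_0(gz_{P_0})=\eta_V(g)$, using $P_0g=0$. So $\psi_V$ is a
gradient. It is canonical because each coordinate $\psi_{V,j}$ is bounded and
centered, and is therefore itself the score of the path $(1+t\psi_{V,j})p_0$.
\end{proof}

\section{Additional refinements}
\label{app:refinements}

\subsection{A path without local asymptotic normality}
\label{app:non_lan}

Appendix~\ref{app:local} uses QMD only through \eqref{eq:three}, so
Theorem~\ref{thm:main} and Proposition~\ref{prop:drift} hold for every path
satisfying those three estimates. This is a strictly larger class. Suppose $P_0$
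is atomless, let $g$ be bounded and centered, and choose sets $N_t$ with
$P_0(N_t)=t^2$. For small $t$, define
\[
p_t:=c_t^{-1}(1+tg)\1_{N_t^c}\,p_0,
\qquad
c_t:=1-P_0[(1+tg)\1_{N_t}]=1+O(t^2).
\]
The ratio $p_t/p_0$ is $1+tg+O(t^2)$ uniformly off $N_t$, and is zero on $N_t$.
Hence $H_t^2=O(t^2)$, the $L_1$ error is $O(t^2)$, and $\delta_t=0$ for small $t$.
So \eqref{eq:three} holds. However, under $P_0^{\otimes n}$ the likelihood ratio
at $t=h/\sqrt n$ vanishes with probability
\[
1-(1-h^2/n)^n\to1-e^{-h^2}.
\]
For $h\ne0$ its logarithm therefore has no Gaussian limit, and LAN fails. This is
an instance of the observation of \citet{behnen1975} that normal limits for sums
extend beyond alternatives with Gaussian log-likelihood limits.

\subsection{Square-integrable influence functions}
\label{app:unbounded}

Along a QMD path, \eqref{eq:cf} holds for any finite-valued $\psi_V$ with
$P_0\psi_V=0$ and $P_0|\psi_V|^2<\infty$. In that case
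$|f_n|\le\min(2,|u^\top\psi_V|/\sqrt n)$. The identity in \eqref{eq:square},
together with $(\sqrt{p_t}-\sqrt{p_0})^2\le\tfrac12t^2g^2p_0+2e_t^2$, gives
\[
\bigl|P_tf_n-P_0[(1+tg)f_n]\bigr|
\le\tfrac12t^2P_0(g^2|f_n|)+4\|e_t\|_2^2+2\|e_t\|_2(P_0|f_n|^2)^{1/2}
=o(1/n),
\]
since $P_0(g^2|f_n|)\to0$ by dominated convergence. Dominated convergence also
gives $\sqrt n\,P_0(gf_n)\to\ii u^\top\eta_V(g)$ and, using
$|e^{\ii x}-1-\ii x|\le x^2/2$, $nP_0f_n\to-\tfrac12u^\top\Sigma_Vu$. This proves
\eqref{eq:cf}, the only step in the proof of Theorem~\ref{thm:main} that used
boundedness.

\end{document}
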